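# Learn or Leak: Algorithm-Independent Scaling Laws for Model Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Model information, the mutual information between a training set and one generated sample, has been observed to fall like $1/N$ in the number $N$ of training examples once a diffusion model stops memorizing. We prove that a law of this form constrains every algorithm trained on i.i.d. examples. We measure memorization by *tracing*: a computationally unbounded observer sees one sample and $M$ candidates, which include the training set, and must point to a training example. Our main theorem says that if tracing rarely succeeds and the model information is $I$, then running the algorithm on random subsets of $O(M(I+1))$ examples learns its average output law to small constant error in total variation. Suppose that, throughout a class of distributions that takes $N_\star$ examples to learn, this average law is accurate in total variation and tracing rarely succeeds among $O(N)$ candidates. It follows that $I+1=\Omega(N_\star/N)$ somewhere in the class, and that $N=\Omega(N_\star/b)$ if samples have $b$ bits. An explicit class attains both bounds up to constants. We also deduce that accurate and untraceable generation is possible exactly for the learnable classes, and that private sampling (at constant accuracy, with $\varepsilon\le1$ and $\delta\ll1/N$) saves at most a factor $O(b)$ over non-private learning.

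## 1 Introduction

A diffusion model trained on few images tends to reproduce them, while models trained on many images produce new ones and largely agree with each other (Carlini et al., 2023; Kadkhodaie et al., 2024). Pai et al. (2026) track this change with the *model information*, which measures how much one generated sample depends on the training set. In their experiments it stays near a maximum up to a critical training-set size, and then decays like $1/N$ toward a floor. They derive this form for the empirical covariance of Gaussian data and fit it to neural networks, leaving a deeper explanation open. This raises the question: *does such a law come from the way these models are trained, or is it forced on every algorithm that generates good samples?*

The difficulty is that generating a sample is easier than learning a distribution. Returning a training example gives exactly the right law with $N=1$. Even without copying, a private sampler for $d$-dimensional Gaussians needs only $\tilde O(d)$ examples, where learning needs order $d^2$ (Iverson et al., 2025). Lower bounds for learning therefore do not transfer directly, and limits on generation have mostly been proved one class at a time. The general memorization bound of Pai et al. is informative when the model information is at most a few nats, whereas their ImageNet estimates all exceed two hundred.

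**Our contributions.** We show that model information bounds the factor by which generating without memorization can be cheaper than learning. Throughout, examples are i.i.d., and memorization means that an unbounded observer can trace a sample to a training example.

1. We average a generator over subsets of a growing dataset, and compute the slope of its model information exactly. When the odds of tracing are uniformly bounded, this gives a $1/N$ law with explicit constants (Section 3).
2. We prove a version for every generator and every data distribution. Apart from the probability of tracing, dependence on the dataset disappears once the dataset exceeds the candidate pool by a factor of order $I+1$ (Section 3.1). This is our main theorem.
3. For any class with learning complexity $N_\star$, we deduce that an accurate and untraceable generator has $I+1\gtrsim N_\star/N$, and that none exists below a critical training-set size (Section 4.1). An explicit class attains these bounds (Section 4.2).
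4. For finite output spaces, we obtain general reductions between private sampling, learning, and resistance to tracing (Section 4.3).

None of the general bounds assumes a parametric family, an architecture, or a training rule.

## 2 Generators, Ensembles, and Tracing

A *generator* is a Markov kernel $G$ from $\mathcal X^N$ to $\mathcal Y$, where both spaces are standard Borel. It covers training and sampling together. For a diffusion model, the output $Y$ is a generated sample, either clean or noised. Given a data distribution $p$, we draw $\mathcal D\sim p^{\otimes N}$ and $Y\sim G(\cdot\mid\mathcal D)$. The *ensemble law* and the *model information* are

$$\bar q=\mathbb E\,G(\cdot\mid\mathcal D),\qquad I=I(\mathcal D;Y).$$

We assume that $G$ is symmetric in its examples. Shuffling them achieves this, preserves $\bar q$, and cannot increase $I$. Pai et al. use the information between the trained model and $Y$, which is at least $I$, so our lower bounds hold for their quantity too.

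We write $H$ for any upper bound on $I$ that holds for all $p$ under consideration. For $b$-bit outputs one can take $H=b\log2$. For a sample in $[-1,1]^d$ observed with Gaussian noise of variance $\sigma^2$, one can take $H=\frac d2\log(1+\sigma^{-2})$.

**Pools.** For $L\ge N$, draw a pool $Z=(Z_1,\dots,Z_L)\sim p^{\otimes L}$, a uniform $N$-subset $S\subseteq[L]$, and $Y\sim G(\cdot\mid Z_S)$. This experiment has two readings.

In the first, it defines a generator for $L$ examples by bagging (Breiman, 1996):

$$G_L(\cdot\mid Z)=\binom LN^{-1}\sum_{|S|=N}G(\cdot\mid Z_S).$$

Its ensemble law is still $\bar q$, so every expected measure of the quality of one sample is unchanged. We measure its dependence on the data by

$$I_L=I(Z;Y),\qquad v_L=\mathbb E\,\mathrm{TV}\big(G_L(\cdot\mid Z),\bar q\big),\qquad \imath_L=\log\frac{dG_L(\cdot\mid Z)}{d\bar q}(Y),$$

with $\imath_L=+\infty$ on the singular part. Thus $I_N=I$ and $I_L=\mathbb E\,\imath_L$. When $v_L$ is small, $G_L$ has *learned* $\bar q$ from one dataset.

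In the second reading, the examples outside $S$ are decoys. A *tracer* sees $Y$ and a pool of size $M>N$, and names one index. Its best probability of naming a training example is

$$\mathrm{mem}(M)=\mathbb E\max_j\pi_j,\qquad \pi_j=\mathbb P(j\in S\mid Z,Y).$$

Guessing achieves $N/M$. The optimal tracer does not need to know $p$, because the posterior of $S$ is proportional to the likelihood of $Y$ under $G(\cdot\mid Z_S)$.

A copy of a training example can be traced unless a decoy resembles it. A collage or a sum of a few examples may also be traceable, although neither is a copy. Small $\mathrm{mem}(M)$ therefore asks for more than passing a nearest-neighbor test.

## 3 Model Information as the Dataset Grows

Pai et al. differentiate the model information in diffusion time. We take its increment in the size of the dataset.

**Proposition 3.1.** *Suppose $I<\infty$ and $M>N$. In a pool of size $M$, put $u_j=(1-\pi_j)/(1-N/M)$. Then*

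$$I_{M-1}-I_M=\frac1M\,\mathbb E\sum_{j=1}^M\big(u_j\log u_j-u_j+1\big),\tag{1}$$

$$I_M\le\mathbb E\sum_{j=1}^M\big(u_j-1-\log u_j\big).\tag{2}$$

*Proof.* See Appendix A. ∎

A summand in (1) equals one when example $j$ is identified with certainty, and zero when its posterior equals its prior. The decrease of model information against $\log M$ is thus a soft count of exposed examples. The summands in (1) and (2) agree to second order at $u_j=1$. So when no example stands out, the information decays at least in proportion to itself.

**Theorem 3.2.** *Suppose $I<\infty$. Suppose also that, for some $K\ge1$ and some pool size $M_0>N$, the sample almost surely raises the odds of membership of every example by a factor of at most $K$:*

$$\frac{\pi_j}{1-\pi_j}\le K\,\frac{N}{M_0-N}\qquad\text{for all }j.$$

*Then $\big(L+1+(K-1)N\big)I_L$ is nonincreasing for $L\ge M_0-1$. In particular,*

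$$I_L\le\frac{M_0+(K-1)N}{L}\;I\qquad\text{for all }L\ge M_0.$$

*Proof.* See Appendix A. ∎

An $\varepsilon$-differentially private generator satisfies the hypothesis with $M_0=N+1$ and $K=e^\varepsilon$, so $I_L\le(e^\varepsilon N+1)I/L$. It matters that the subsets overlap. A mixture of $r$ models trained on disjoint datasets still has model information at least $I-\log r$, since the choice of model carries only $\log r$ nats.

### 3.1 Arbitrary Generators

The hypothesis of Theorem 3.2 fails if even a rare sample exposes an example. Our main theorem has no such hypothesis.

**Theorem 3.3 (learn or leak).** *Let $G$ be any generator and $p$ any distribution. Let $M>N$ and $L\ge N$, and put $J=\min\{I+1,\,11M\}$. Then*

$$v_L\;\le\;\mathrm{mem}(M)+12\Big(\frac{MJ}{L}\Big)^{1/4}.\tag{3}$$

*Moreover, for every $\eta\in(0,1)$,*

$$\mathbb P\Big(\imath_L>\frac{660\,MJ}{\eta^2L}+2\log\frac1\eta\Big)\le\mathrm{mem}(M)+4\eta.\tag{4}$$

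*Proof.* See Appendix B. ∎

Inequality (4) covers the range in which the information is still large. It falls like $1/L$, except on an event about as likely as successful tracing. Inequality (3) describes the end of this range, at $L\approx MJ$.

The proof splits the joint law of the dataset and the sample into two parts. On the first, some set of training examples is far more likely than it would be by chance, and we construct a tracer that finds such a set. On the second, no set stands out. We bound every level of the Hoeffding decomposition of this part in terms of $I$, and bagging then damps level $k$ by $(N/L)^k$.

There is a simple converse.

**Proposition 3.4.** *If $N\le L<M$, then $\mathrm{mem}(M)\le v_L+L/M$.*

*Proof.* Choose $S$ inside a uniform $L$-subset $S'$ of the pool. The law of $(S',Z,Y)$ is within $v_L$ in total variation of the law in which $Y\sim\bar q$ is independent of $(S',Z)$. Under that law, any tracer lands in $S'$ with probability $L/M$. ∎

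For every generator, then, the size at which tracing stops and the size at which learning is complete differ by at most a factor of order $I+1$.

## 4 Limits on Model Information, Memorization, and Sample Quality

Let $\mathcal P$ be any class of data distributions. Each $p\in\mathcal P$ has a target law $p^\star$ on $\mathcal Y$, usually $p$ itself or its noised version. Put $\mathrm{bias}=\mathrm{TV}(\bar q,p^\star)$. The *learning complexity* $N_\star(\alpha)$ is the least $n$ for which some estimator $\hat p$, given $n$ examples, has $\mathbb E\,\mathrm{TV}(\hat p,p^\star)\le\alpha$ for all $p\in\mathcal P$.

### 4.1 A Lower Scaling Law

**Theorem 4.1.** *Let $0<\eta<\alpha<1$. Suppose that a generator and a pool size $M>N$ satisfy*

$$\mathrm{bias}+\mathrm{mem}(M)\le\alpha-\eta\qquad\text{for all }p\in\mathcal P.\tag{5}$$

*Then, for an absolute constant $C$,*

$$N_\star(\alpha)\le C\eta^{-4}\,M\,\min\Big\{\sup_{p\in\mathcal P}I+1,\;M\Big\}.$$

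*Proof.* Put $J=\min\{\sup_pI+1,11M\}$ and $L=\lceil(12/\eta)^4MJ\rceil$. By (3), the estimator $G_L$ has expected error at most $v_L+\mathrm{bias}\le\alpha$ for every $p$. ∎

Take $M=KN$, and regard $\alpha$, $\eta$ and $K$ as constants. Every generator that satisfies (5) then obeys

$$\boxed{\;\sup_{p\in\mathcal P}I+1\;\gtrsim\;\frac{N_\star}{N},\qquad N\;\gtrsim\;\max\Big\{\frac{N_\star}{H+1},\ \sqrt{N_\star}\Big\}.\;}\tag{6}$$

The first bound is a $1/N$ law whose coefficient is the learning complexity. The critical size $N_\star/(H+1)$ is the point at which this law asks for more information than a sample can hold. Below it, every generator is inaccurate or traceable on some member of the class. This remains so in pools of size up to order $N_\star/(H+1)$, however small $N$ is.

**Examples.** The minimax total variation risk is of order $\min\{1,d/\sqrt n\}$ for $d$-dimensional Gaussians. It is of order $\min\{1,\sqrt{P/n}\}$ for zero-field Ising models on a graph with $d$ vertices and $P$ edges (Devroye et al., 2020). For a small constant $\alpha$, (6) gives:

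| Class | Model information | Training-set size |
|---|---|---|
| Gaussians | $I+1\gtrsim d^2/N$ | $N\gtrsim d$ |
| Ising models | $I+1\gtrsim P/N$ | $N\gtrsim P/d$ |

Pai et al. find a transition at $N=d$ and a tail $d^2/(4N)$ for the empirical covariance. No generator that satisfies (5) improves either order.

Theorem 4.1 also identifies the classes for which the task is possible at all.

**Corollary 4.2.** *The following are equivalent.*

1. *$N_\star(\alpha)<\infty$ for every $\alpha>0$.*
2. *For every $\alpha>0$, some generator and some finite $M$ satisfy $\mathrm{bias}+\mathrm{mem}(M)\le\alpha$ throughout $\mathcal P$.*

*Proof.* Theorem 4.1 shows that 2 implies 1, even when $I=\infty$. Conversely, draw one sample from an estimator with expected error at most $\alpha/4$. This generator has bias at most $\alpha/4$ and $v_N\le\alpha/2$. Apply Proposition 3.4 with $L=N$ and $M\ge4N/\alpha$. ∎

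Practical models are unlikely to be accurate in total variation. Under the hypothesis of Theorem 3.2, a bias of many nats can be allowed. Let $R(L)$ be the minimax value of $\mathbb E\,\mathrm{KL}(\hat p\,\|\,p^\star)$ over $\mathcal P$ with $L$ examples.

**Corollary 4.3.** *Suppose that the hypotheses of Theorem 3.2 hold throughout $\mathcal P$, with the same $K$ and $M_0$. If $L\ge M_0$, $R(L)<\infty$, and $\mathrm{KL}(\bar q\,\|\,p^\star)\le R(L)/2$ for all $p\in\mathcal P$, then*

$$\sup_{p\in\mathcal P}I\;\ge\;\frac{L\,R(L)}{2\big(M_0+(K-1)N\big)}.$$

*Proof.* The risk of $G_L$ is $I_L+\mathrm{KL}(\bar q\,\|\,p^\star)$, which is the bias–variance decomposition used by Pai et al. Hence $\sup_pI_L\ge R(L)/2$. Apply Theorem 3.2. ∎

### 4.2 A Class That Attains the Law

We first record that privacy prevents tracing. If $G$ is $(\varepsilon,\delta)$-differentially private, then

$$\mathrm{mem}(M)\le e^\varepsilon\frac{N}{M-N}+N\delta.\tag{7}$$

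This standard calculation is in Appendix C.1.

**Proposition 4.4.** *Let $d\ge16$, and let $m\ge d$ be a prime power. There is a class of distributions on a set of size $m^22^d$, with $p^\star=p$, such that:*

1. *$N_\star(\alpha)>dm/32$ for every $\alpha<1/48$.*
2. *For every $N$ with $16m\le N\le dm$, some $(8m/N)$-differentially private generator satisfies, throughout the class,*

$$\mathrm{bias}\le\frac{128m}{N}+\frac dm,\qquad I+1\le\frac{4dm}{N}.$$

*Proof.* See Appendix C.2. ∎

Fix $\alpha<1/48$ and $\eta=\alpha/2$. Take $d$ large, and let $m/d$ and $N/m$ exceed a large constant. By (7), condition (5) then holds with $M=O(N)$, and $I+1\le128N_\star/N$ over the whole range of $N$. The smallest such $N$ is $O(N_\star/H)$ when $m\le2^d$, and it is $O(\sqrt{N_\star})$ when $m=O(d)$. So none of the three bounds in (6) can be improved by more than a constant. We do not claim that every class attains them.

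### 4.3 Private Generation

**Corollary 4.5.** *Let $\mathcal Y$ be finite, let $0<\eta<1$ and $0<\varepsilon\le1$, and suppose that $G$ has $I\le H$ throughout $\mathcal P$.*

1. *If $G$ is $(\varepsilon,\eta/N)$-differentially private and has bias at most $\beta$ throughout $\mathcal P$, then $\mathcal P$ can be learned to error $\beta+3\eta$ from $O(\eta^{-5}N(H+1))$ examples.*
2. *Suppose that $\mathrm{mem}(M)\le\eta$ throughout $\mathcal P$, and let $0<\delta\le1/2$. Then some $(\varepsilon,\delta)$-differentially private algorithm, given $O\big(\eta^{-4}M(H+1)\varepsilon^{-1}\log(1/\delta)\big)$ examples, has ensemble law within $16\eta+\delta$ of $\bar q$ in total variation for every $p\in\mathcal P$.*

*Proof.* See Appendix C.1. ∎

Part 1 turns any lower bound for non-private learning into one for private sampling, at the cost of the bit length of a sample. In Part 2 the output need not be a sample. It may be a classifier or a list of statistics. A sufficiently strong lower bound for a statistical task under differential privacy therefore implies a tracing attack on every accurate algorithm with short outputs, whatever method proved that lower bound.

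## 5 Related work

**Memorization and generalization.** Yi et al. (2023) proposed the information between a training set and a generated sample as a measure of generalization. Pai et al. (2026) estimated it and found the scaling behavior that prompted this work. Buchanan et al. (2025) and Hunt et al. (2026) locate memorization transitions for particular kinds of denoiser. For all generators, Bi et al. (2026) determine the bias that novelty costs in a model with finitely many cells. Risteski and Vuong (2026) prove that efficient learners must memorize or hallucinate on cryptographically hard Ising models. Memorization is also known to be necessary in specific prediction and optimization problems (Brown et al., 2021; Attias et al., 2024; Feldman et al., 2025). Theorem 4.1 applies to every class, and uses only its learning complexity.

**Tracing, privacy, and subsampling.** Tracing attacks are usually built for one family of distributions by a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Our pool is a variant of the supersample of Steinke and Zakynthinou (2020), and our bias is the accuracy criterion of private sampling (Raskhodnikova et al., 2021). For Gaussians, Iverson et al. (2025) and Zare Moayedi et al. (2026) obtain the dependence on the privacy parameters, which our bounds do not capture.

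Two results are closest to Theorem 3.3. Bun et al. (2023) show that a differentially private algorithm on $N$ examples can be made nearly independent of its dataset with about $N^2$ examples, and that the square is necessary in general. We weaken privacy to the failure of one average-case attack, and reduce the overhead from $N$ to $\min\{I+1,N\}$. Blanc (2023) shows that subsampling any algorithm gives $I_L=O(N|\mathcal Y|/L)$ for $L\ge2N$. For untraceable algorithms, our bounds replace the size of the output space by at most its logarithm. The step from stability to privacy in Corollary 4.5 is due to Ghazi et al. (2021), and Afzali et al. (2026) use related couplings for private distribution learning.

**Analysis on product spaces.** Inequality (2) is the leave-one-out bound of Feldman and Steinke (2018), applied to $G_M$. Lemma B.1 is a version of the level-$k$ inequality for global functions of Keller, Lifshitz and Marcus (2023), which builds on Keevash et al. (2024). We need it for densities, with linear dependence on the globalness parameter, and give a short proof. The use of symmetrization for such inequalities goes back to Bourgain (1999); see also Hopkins (2025). Lemma B.2 is a randomized form of the peeling used in density-restoring partitions (Göös et al., 2017) and spread approximations (Kupavskii and Zakharov, 2024), arranged so that the peeled part can be traced.

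## 6 Conclusion

A generator whose samples cannot be traced becomes a learner of its own ensemble law once its data are multiplied by its model information. For generators that are accurate on a class, this forces a $1/N$ lower bound and a critical training-set size, both set by the difficulty of learning that class.

Several questions remain. Our tracer may be inefficient, and it establishes membership rather than pixel-level copying, so it would be useful to know which classes force efficient attacks or verbatim copies. The constants in Theorem 3.3 are large, and we do not know the best exponent in (3). Finally, our bounds do not predict the critical size of a given network. How close diffusion training comes to them is open.

## A The Slope of the Model Information

Throughout the appendices, $\mathbb P_0$ and $\mathbb E_0$ refer to the law under which the examples are i.i.d. from $p$ and $Y\sim\bar q$ is independent of them.

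**Proof of Proposition 3.1.** Since $I<\infty$, the densities $f_M(Z,\cdot)=dG_M(\cdot\mid Z)/d\bar q$ exist almost surely, and $I_M\le I$ by convexity. Let $Z_{-j}$ be the pool without example $j$. Bayes' rule gives

$$u_j=\frac{f_{M-1}(Z_{-j},Y)}{f_M(Z,Y)}.$$

Also $f_M(Z,Y)$ is the average of $f_{M-1}(Z_{-j},Y)$ over $j$, so $\sum_j(u_j-1)=0$. Therefore

$$\frac1M\sum_j\mathbb E[u_j\log u_j]=\frac1M\sum_j\mathbb E_0\Big[f_{M-1}(Z_{-j},Y)\log\frac{f_{M-1}(Z_{-j},Y)}{f_M(Z,Y)}\Big]=I_{M-1}-I_M,$$

which proves (1).

By the chain rule and the independence of the examples, $I_M\le\sum_jI(Z_j;Y\mid Z_{-j})$. A conditional mutual information is at most the divergence from any reference kernel that depends only on the conditioning variable. Hence

$$I(Z_j;Y\mid Z_{-j})\le\mathbb E\,\mathrm{KL}\big(G_M(\cdot\mid Z)\,\|\,G_{M-1}(\cdot\mid Z_{-j})\big)=-\mathbb E\log u_j.$$

Summing over $j$ and adding $\sum_j(u_j-1)=0$ proves (2). ∎

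**Proof of Theorem 3.2.** Let $a_j$ and $b_j$ be the averages of $f_N(Z_S,Y)$ over the subsets $S$ that do and do not contain $j$. The hypothesis says that $a_j\le Kb_j$ in a pool of size $M_0$. This also holds $\mathbb P_0$-almost surely, because $a_j=0$ wherever $f_{M_0}=0$.

In a pool of size $M\ge M_0$, both quantities are averages of their counterparts over the sub-pools of size $M_0$ that contain $j$. So $a_j\le Kb_j$ there too. With $c=(K-1)N$,

$$u_j=\frac{b_j}{\frac NMa_j+(1-\frac NM)b_j}\ge\frac{M}{M+c}=:u_*.$$

The functions $\phi(u)=u\log u-u+1$ and $\psi(u)=u-1-\log u$ vanish at $1$ together with their first derivatives, and $\phi''(u)=u\psi''(u)$. Hence $\phi\ge u_*\psi$ on $[u_*,\infty)$. Now (1) and (2) give $I_{M-1}-I_M\ge I_M/(M+c)$, that is,

$$(M+c+1)I_M\le(M+c)I_{M-1}.$$

Iterating down to $M=M_0$ and using $I_{M_0-1}\le I$ completes the proof. ∎

## B Proof of the Main Theorem

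Until the last step we assume that $\mathcal X$ and $\mathcal Y$ are finite, and we discard points of probability zero. We write $X=(X_1,\dots,X_N)$ for the training set.

### B.1 A Level-$k$ Inequality

A function $f$ on $(\mathcal X^N,p^{\otimes N})$ has an orthogonal Hoeffding decomposition $f=\sum_{A\subseteq[N]}f^{=A}$. The component $f^{=A}$ depends only on $X_A$, and has mean zero in each of those coordinates. Put $W_k=\sum_{|A|=k}\|f^{=A}\|_2^2$.

**Lemma B.1.** *Suppose that $0\le f\le e^B$, and that $\mathbb E[f\mid X_A]\le K^{|A|}$ for every $A\subseteq[N]$, including the empty set. Then for every $k\ge1$ and every real $r\ge1$,*

$$W_k\le e^{B/r}\big(2(K+1)(2r-1)\big)^k.$$

*Proof.* Let $X'$ be an independent copy of $X$. For $|A|=k$, define

$$\Delta_A=\sum_{A'\subseteq A}(-1)^{|A'|}f^{=A}\big(X_{A\setminus A'},X'_{A'}\big),\qquad T=\sum_{|A|=k}\Delta_A,\qquad Q=\Big(\sum_{|A|=k}\Delta_A^2\Big)^{1/2}.$$

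Every term with $A'\ne\emptyset$ has mean zero given $X$. Therefore $\mathbb E[f(X)T]=W_k$. By Cauchy–Schwarz, with $T/Q=0$ when $Q=0$,

$$W_k^2\le\mathbb E\big[f(X)Q^2\big]\;\mathbb E\big[f(X)(T/Q)^2\big].\tag{8}$$

For the first factor, bound $\Delta_A^2$ by $2^k$ times the sum of the squares of its terms. In the term indexed by $A'$, we may replace $f(X)$ by its conditional expectation given $X_{A\setminus A'}$. This gives

$$\mathbb E\big[f(X)Q^2\big]\le2^k\sum_{|A|=k}\sum_{A'\subseteq A}K^{k-|A'|}\|f^{=A}\|_2^2=\big(2(K+1)\big)^kW_k.$$

For the second factor, note that swapping $X_i$ and $X_i'$ preserves their joint law, fixes $Q$, and changes the sign of $\Delta_A$ exactly when $i\in A$. So $T/Q$ has the same law as $\sum_A(\Delta_A/Q)\prod_{i\in A}\sigma_i$, where the $\sigma_i$ are independent uniform signs.

Bonami's (1970) inequality states that a polynomial of degree $k$ in such signs has $L^{2r}$ norm at most $(2r-1)^{k/2}$ times its $L^2$ norm. Applied given $(X,X')$, it yields $\|(T/Q)^2\|_r\le(2r-1)^k$. By Hölder's inequality and $\|f\|_1\le1$,

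$$\mathbb E\big[f(X)(T/Q)^2\big]\le\|f\|_1^{1-1/r}\|f\|_\infty^{1/r}(2r-1)^k\le e^{B/r}(2r-1)^k.$$

Substituting both bounds into (8) proves the lemma. ∎

### B.2 Removing the Traceable Part

Let $F_1(x,y)=G(y\mid x)/\bar q(y)$ be the density of $(X,Y)$ with respect to $\mathbb P_0$. Below, "symmetric" means symmetric in the examples.

**Lemma B.2.** *For every $\kappa>0$ there is a symmetric function $F$ with $0\le F\le F_1$ such that*

$$\binom Nk\,\mathbb E_0\big[F\mid X_{[k]},Y\big]\le\frac{\kappa^k}{k!}\qquad\text{for }0\le k\le N,\tag{9}$$

$$1-\mathbb E_0F\le\mathrm{mem}(M)+\frac{4eM}{\kappa}.\tag{10}$$

*Proof.* **Construction.** For $k=1,\dots,N$ in turn, let $w_k$ maximize

$$\Psi_k(w)=\mathbb E_0\Big[F_k\Big(1-e^{-\sum_{|A|=k}w(X_A,Y)}\Big)\Big]-\frac{\kappa^k}{k!}\,\mathbb E_0\,w(X_{[k]},Y)$$

over symmetric functions $w:\mathcal X^k\times\mathcal Y\to[0,\infty)$. A maximizer exists, since $\Psi_k$ is continuous, its first term is at most one, and the spaces are finite. Put

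$$F_{k+1}=F_k\,e^{-\sum_{|A|=k}w_k(X_A,Y)},\qquad\mu_k=\mathbb E_0[F_k-F_{k+1}].$$

Since $\Psi_k(w_k)\ge\Psi_k(0)=0$,

$$\frac{\kappa^k}{k!}\,\mathbb E_0w_k\le\mu_k.\tag{11}$$

For every symmetric $g\ge0$, the derivative of $\Psi_k$ at $w_k$ in the direction $g$ is nonpositive. That is,

$$\binom Nk\mathbb E_0\big[F_{k+1}\,g(X_{[k]},Y)\big]\le\frac{\kappa^k}{k!}\,\mathbb E_0g.$$

The conditional expectation of $F_{k+1}$ given $(X_{[k]},Y)$ is symmetric, so $F_{k+1}$ satisfies (9) at level $k$. The function $F_1$ satisfies (9) at level $0$. The sequence decreases, so each $F_k$ satisfies (9) at all levels below $k$. Take $F=F_{N+1}$. Then (9) holds, and $\sum_k\mu_k=1-\mathbb E_0F$.

**The tracer.** Given $(Z,Y)$, flag each subset $A$ of the pool with $1\le|A|\le N$ independently, with probability $1-e^{-w_{|A|}(Z_A,Y)}$. If any set is flagged, select a flagged set of smallest size and accuse a uniform element of it.

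Condition on $S$, so that $(Z,Y)$ has density $F_1(Z_S,Y)$ with respect to $\mathbb P_0$. Some subset of $S$ is flagged with probability $1-\mathbb E_0F$. The tracer makes an accusation with at least this probability. It remains to show that it accuses a decoy with probability at most $4eu$, where $u=M/\kappa$.

Fix a set $A$ of size $k$ that contains $j\ge1$ decoys. If $A$ is selected, then $A$ is flagged and no subset of $S$ of size less than $k$ is flagged. The probability of this event is at most

$$\mathbb E_0\big[F_k(Z_S,Y)\,w_k(Z_A,Y)\big]\le\binom N{k-j}^{-1}\frac{\kappa^{k-j}}{(k-j)!}\,\mathbb E_0w_k.$$

Here we conditioned on $(Z_A,Y)$ and used (9) for $F_k$ at level $k-j<k$. There are at most $\binom N{k-j}M^j/j!$ such sets. Together with (11), this gives

$$\mathbb P\big(\text{the selected set has size $k$ and contains $j$ decoys}\big)\le\mu_k\binom kju^j.$$

On this event a decoy is accused with probability $j/k$. The pairs with $j\le2euk$ contribute at most $2eu$ in total. For every other pair,

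$$\frac jk\binom kju^j\le\frac jk\Big(\frac{eku}{j}\Big)^j=eu\Big(\frac{eku}{j}\Big)^{j-1}\le eu\,2^{1-j}.$$

Summing over $j\ge1$ and using $\sum_k\mu_k\le1$ gives a further $2eu$. This proves (10). ∎

### B.3 Bagging the Remainder

Fix $\eta\in(0,1)$, and put

$$\kappa=\frac{11M}{\eta},\qquad K=\frac{e\kappa}{N},\qquad B=\frac J\eta,\qquad\rho=\frac{240\,MJ}{\eta^2L}.$$

Then $K\ge1$, $B\ge1$, and

$$4(K+1)B\,\frac NL\le\frac{8e\kappa B}{L}\le\rho.\tag{12}$$

**Truncation.** Take $F$ from Lemma B.2, and let $f=F\,\mathbf 1\{F\le e^B\}$. We claim that $\mathbb E_0[F-f]\le\eta$.

If $J=11M$, then $B=\kappa$. Inequality (9) at level $N$ gives $F\le\kappa^N/N!\le e^\kappa$, so $f=F$. Otherwise $J=I+1$. The negative part of $\log F_1$ has mean at most $1/e$ under $\mathbb P$, so Markov's inequality gives

$$\mathbb E_0[F-f]\le\mathbb P(\log F_1>B)\le\frac{I+1}{B}=\eta.$$

Combining the claim with (10) and $4e<11$, we obtain

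$$\mathbb E_0[F_1-f]\le\mathrm{mem}(M)+2\eta.\tag{13}$$

**Variance.** Let $\tilde f(Z,y)$ be the average of $f(Z_S,y)$ over the $N$-subsets of a pool of size $L$. Let $\bar f(y)\le1$ be its mean over $Z$, and put $V=\mathbb E_0(\tilde f-\bar f)^2$.

Fix $y$, and let $W_k$ be the level weights of $f(\cdot,y)$. By symmetry, its components of level $k$ are all given by one function $h_k$, and $W_k=\binom Nk\|h_k\|_2^2$. A given $k$-subset of the pool lies in $S$ with probability $\binom Nk/\binom Lk$. Hence

$$\tilde f-\bar f=\sum_{k\ge1}\frac{\binom Nk}{\binom Lk}\sum_{A\subseteq[L],\,|A|=k}h_k(Z_A),\qquad\operatorname{Var}_Z\tilde f=\sum_{k\ge1}\frac{\binom Nk}{\binom Lk}W_k\le\sum_{k\ge1}\Big(\frac NL\Big)^kW_k.$$

Since $k!\binom Nk\ge(N/e)^k$, inequality (9) shows that $f(\cdot,y)$ satisfies the hypotheses of Lemma B.1. We use the lemma in two ways.

First take $r=B$. By (12), $(N/L)^kW_k\le e\rho^k$, so

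$$V\le\frac{e\rho}{1-\rho}\qquad\text{if }\rho<1.\tag{14}$$

Second, for every $\rho$,

$$V\le e^{e\rho}.\tag{15}$$

If $e\rho\ge B$, this follows from $V\le\mathbb E_0\tilde f^2\le e^B$. Suppose that $e\rho<B$. For $k\le B$, the choice $r=B/k$ gives $(N/L)^kW_k\le(e\rho/k)^k\le(e\rho)^k/k!$. For $k>B$, the choice $r=1$ gives $(N/L)^kW_k\le\big(e\rho/(2B)\big)^k\le2^{-k}$. The two ranges sum to at most $e^{e\rho}-1$ and $1$, which proves (15).

**Events.** Let $E$ be any event determined by $(Z,Y)$. The density of $(Z,Y)$ is the average of $F_1(Z_S,Y)$ over $S$. So (13) gives $\mathbb P(E)\le\mathrm{mem}(M)+2\eta+\mathbb E_0[\tilde f\,\mathbf 1_E]$. Since $\bar f\le1$ and $\tilde f-\bar f$ has mean zero, Cauchy–Schwarz yields

$$\mathbb P(E)-\mathbb P_0(E)\le\mathrm{mem}(M)+2\eta+\sqrt{V_*\,\mathbb P_0(E)\big(1-\mathbb P_0(E)\big)},\tag{16}$$

where $V_*$ is either of the bounds in (14) and (15).

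**General spaces.** Inequality (16) extends to standard Borel spaces. Fix $E$ and $\xi>0$. Choose finite partitions of $\mathcal X$ and $\mathcal Y$ such that $E$ agrees with a union of product cells, up to probability $\xi$ under both $\mathbb P$ and $\mathbb P_0$. Replace $Y$ by its cell. This increases neither $I$ nor $\mathrm{mem}(M)$.

Next replace $G$ by its conditional expectation given the cells of the $N$ examples. This keeps the symmetry and the joint law of all cells, and does not increase $I$. By martingale convergence, refining the partition of $\mathcal X$ makes the law of $(S,Z,Y)$ change by at most $\xi$ in total variation. So $\mathrm{mem}(M)$ grows by at most $\xi$.

The finite argument used $I$ only as an upper bound, so it applies with the original $J$. Letting $\xi\to0$ gives (16).

**Proof of (3).** Take $\eta=(240MJ/L)^{1/4}$, so that $\rho=\eta^2$ and $3\eta\le12(MJ/L)^{1/4}$. If $\eta\ge1/3$ there is nothing to prove. Otherwise (14) gives $V_*\le4\eta^2$, and the square root in (16) is at most $\eta$. The supremum over $E$ of the left side of (16) is $v_L$. Hence $v_L\le\mathrm{mem}(M)+3\eta$.

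**Proof of (4).** Take $E=\{\imath_L>e\rho+2\log(1/\eta)\}$, and note that $240e<660$. Markov's inequality gives $\mathbb P_0(E)\le\eta^2e^{-e\rho}$. By (15) and (16), $\mathbb P(E)\le\mathrm{mem}(M)+3\eta+\eta^2$. ∎

## C Privacy and Tightness

### C.1 Private Generation

**Proof of (7).** Let $\hat\jmath$ be a tracer. Swapping $j$ for a uniform outside index turns a uniform subset containing $j$ into a uniform subset avoiding $j$, and changes one training example. Therefore

$$\mathbb P(\hat\jmath=j\mid j\in S)\le e^\varepsilon\,\mathbb P(\hat\jmath=j\mid j\notin S)+\delta\le e^\varepsilon\frac{M}{M-N}\,\mathbb P(\hat\jmath=j)+\delta.$$

Multiply by $N/M$ and sum over $j$. ∎

**Proof of Corollary 4.5.** For Part 1, take $M=N+\lceil eN/\eta\rceil$. By (7), $\mathrm{mem}(M)\le2\eta$. With $L=\lceil(12/\eta)^4M(H+1)\rceil$, inequality (3) shows that $G_L$ has expected error at most $\beta+3\eta$.

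Part 2 uses two known facts.

- With shared randomness, one can draw $Y_q\sim q$ for every law $q$ on a finite set, in such a way that $\mathbb P(Y_q\ne Y_{q'})\le2\,\mathrm{TV}(q,q')$ (Kleinberg and Tardos, 2002).
- For some $T=O(\varepsilon^{-1}\log(1/\delta))$, there is an $(\varepsilon,\delta)$-private rule on lists of length $T$ with the following property. If one item fills at least three quarters of the list, the rule returns it with probability at least $1-\delta$ (Thakurta and Smith, 2013).

Take $L=\lceil(12/\eta)^4M(H+1)\rceil$, so that $v_L\le2\eta$. Split the data into $T$ pools of size $L$. For each pool $Z$, draw from $G_L(\cdot\mid Z)$ with the shared randomness, and apply the private rule to the resulting list. Each example affects one item, so the algorithm is private.

Each item differs from $Y_{\bar q}$ with probability at most $4\eta$. By Markov's inequality, more than a quarter of the items differ with probability at most $16\eta$. The output therefore equals $Y_{\bar q}\sim\bar q$ except with probability $16\eta+\delta$. ∎

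### C.2 Proof of Proposition 4.4

**The class.** Fix distinct points $t_1,\dots,t_d$ in the field $\mathbb F_m$, and put $\gamma=d^{-1/2}\le1/4$. A data point is a pair $(a,s)$, where $a:\mathbb F_m\to\mathbb F_m$ is an affine map and $s\in\{\pm1\}^d$. For $\theta\in\{\pm\gamma\}^{[d]\times\mathbb F_m}$, the law $p_\theta$ draws $a$ uniformly, and then draws independent bits $s_i$ with means $\theta_{i,a(t_i)}$.

We use that bits with means $x$ and $x'$ have KL divergence at most $(x-x')^2/(1-x'^2)$. In particular, each $p_\theta$ has divergence at most $d\gamma^2=1$ from the uniform law.

**Learning.** By the Gilbert–Varshamov bound, there are at least $e^{dm/8}$ parameters, any two of which differ in at least a quarter of their entries. For such a pair, let $\lambda(a)$ be the fraction of bits whose means differ given $a$. Each $a(t_i)$ is uniform, so $\mathbb E\lambda\ge1/4$.

Given $a$, the Hellinger affinity of the two laws is $(1-\gamma^2)^{\lambda d/2}\le e^{-\lambda/2}\le1-\lambda/3$. Their total variation distance is therefore at least $1/12$. By Fano's inequality, a test with $n\le dm/32$ examples misidentifies the parameter with probability at least $1-8(n+\log2)/(dm)\ge1/2$. An estimate with error below $1/24$ identifies it. So every estimator has expected error at least $1/48$ for some $\theta$.

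**The generator.** Draw a fresh uniform map $a$. Let $U_i$ be the sum of the bits $s_i'$ over the training examples $(a',s')$ with $a'\ne a$ and $a'(t_i)=a(t_i)$. The expected number of terms is

$$\nu=\frac{N(m-1)}{m^2}\ge\frac N{2m}\ge8.$$

Let $g(x)$ be $x/\nu$ clipped to $[-\frac12,\frac12]$. Output $a$, together with independent bits of means $g(U_1),\dots,g(U_d)$.

**Privacy.** Distinct affine maps agree at no more than one point, so each example enters at most one $U_i$. Replacing an example changes the vector $U$ by at most $2$ in $\ell_1$ norm. The functions $\log(1\pm g)$ are $(2/\nu)$-Lipschitz. So the log-probability of any output changes by at most $4/\nu\le8m/N$.

**Information.** Comparing the output with the uniform law gives

$$I\le\sum_i\mathbb E\,g(U_i)^2\le\sum_i\frac{\mathbb EU_i^2}{\nu^2}\le d\Big(\gamma^2+\frac1\nu\Big)\le1+\frac{2dm}{N}.$$

Since $N\le dm$, we have $I+1\le4dm/N$.

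**Bias.** Given $a$, each example enters some $U_i$ with probability at most $d/m$. A binomial law is within its success probability, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984). At a cost of $d/m$, we may therefore take the total number of entering examples to be Poisson.

The $U_i$ are then independent. Each is a difference of independent Poisson variables with means $\nu(1\pm x)/2$, where $x=\theta_{i,a(t_i)}$. For such a difference $U$, put $h(x)=\mathbb E\,g(U)$. Then $h(0)=0$, and

$$h'(x)=\frac\nu2\,\mathbb E\big[g(U+1)-g(U-1)\big]\in\Big[\mathbb P\big(|U|\le\tfrac\nu2-1\big),\,1\Big].$$

For $|x|\le1/4$, the event $|U|>\nu/2-1$ implies $|U-\nu x|>\nu/8$. By Chebyshev's inequality this has probability at most $64/\nu$. Hence $|h(x)-x|\le64\gamma/\nu$ for $x=\pm\gamma$.

The $d$ output bits therefore have total divergence at most $2(64/\nu)^2$ from their law under $p_\theta$. By Pinsker's inequality, the bias is at most $64/\nu+d/m\le128m/N+d/m$. ∎
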